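# A Short Proof of the Good-Turing Bound on the Missing Mass

Claude

*Autonomous unpublished manuscript*

**Abstract**

McAllester and Schapire proved that, with probability at least $1-\delta$, the missing mass of a sample of size $m$ exceeds its Good-Turing estimate by at most $(2\sqrt2+\sqrt3)\sqrt{\ln(3/\delta)/m}$. Their proof and its later simplifications establish concentration separately for the missing mass and for the estimate. We bound the difference directly, by redrawing the occurrences of a single word. The argument uses only Jensen's inequality, Markov's inequality and $1+u\le e^u$, and it gives a smaller constant.

## 1 INTRODUCTION

However much text a language model has seen, it must reserve some probability for words it has not seen. The Good-Turing rule reserves the fraction of the text made up of words that occur exactly once (Good 1953). The main theorem of McAllester and Schapire (2003), which first appeared in (McAllester and Schapire 2000), says that this amount is rarely much too small, whatever the distribution of words. This paper gives a short, self-contained proof of that theorem.

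The idea is to keep the estimate and its target together. A word adds to the missing mass when its count is zero and to the estimate when its count is one, and on average these two contributions nearly cancel. We show that enough of this cancellation survives when samples are weighted exponentially by the estimation error.

The second section defines the estimator and reviews the earlier proofs. The third contains the entire new proof, and the last compares it with its predecessors. An appendix, not needed for the theorem, lowers the constant further.

## 2 THE GOOD-TURING ESTIMATE OF THE MISSING MASS

Let $P$ be a distribution on a countable vocabulary $V$, giving probability $P_w$ to the word $w$. Let $S$ be a sequence of $m\ge1$ independent draws from $P$, in which $w$ appears $c(w)$ times. The missing mass and its Good-Turing estimate are

$$M_0\equiv\sum_{w:\ c(w)=0}P_w,\qquad G_0\equiv\frac1m\,\bigl|\{w: c(w)=1\}\bigr|.$$

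McAllester and Schapire split the error into three parts:

$$M_0-G_0=(M_0-\mathrm E[M_0])+(\mathrm E[M_0]-\mathrm E[G_0])+(\mathrm E[G_0]-G_0).\tag{1}$$

The second part is at most zero, and the third is controlled by McDiarmid's inequality. For the first they separate frequent from rare words, prove a negative dependence property of the counts, and estimate a product of Bernoulli moment generating functions.

Later work improved the treatment of the first part. McAllester and Ortiz (2003) showed that it exceeds $\epsilon$ with probability at most $e^{-m\epsilon^2}$, using negative association and the Kearns-Saul inequality. Through (1), this gives the error bound $(1+\sqrt2)\sqrt{\ln(2/\delta)/m}$. Berend and Kontorovich (2013) simplified their argument. Ben-Hamou, Boucheron and Ohannessian (2017) and Skorski (2020) keep negative association but use elementary estimates in place of the Kearns-Saul inequality. Combined with (1), these give the simplest earlier proofs that we know. The same split is used in the recent work of Feldman et al. (2026).

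The error has been analyzed as a single quantity in related settings. Ayed et al. (2019) bound its moment generating function term by term in feature models, where the counts are independent. Maurer (2022) gives a direct second moment bound in metric spaces, with a proof due to Chatterjee.

Our general strategy, deriving a differential inequality for the moment generating function from a coupling, comes from Stein's method for concentration (Chatterjee 2007; Ghosh and Goldstein 2011). Couplings that move balls into or out of one urn are standard there (Bartroff, Goldstein and Işlak 2018). Keeping the exponential parameter small, so that the factor $e^{-mP_w}$ controls the frequent words, is a device already used by McAllester and Schapire. The contribution here is to apply such a coupling to the signed error $M_0-G_0$, which makes (1) unnecessary.

## 3 AN ANALYSIS OF $M_0-G_0$

**Theorem 1** *For every $P$, every $m\ge1$ and every $\delta\in(0,1)$, the inequality*

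$$M_0\le G_0+\frac{6}{\sqrt5}\sqrt{\frac{\ln(1/\delta)}{m}}$$

*holds with probability at least $1-\delta$.*

Since $6/\sqrt5<2\sqrt2+\sqrt3$ and $\ln(1/\delta)<\ln(3/\delta)$, this implies the theorem of McAllester and Schapire.

Words of probability zero can be discarded, and if some word has probability one then $M_0=0$. We therefore assume that $0<P_w<1$ for all $w$. Define

$$Z\equiv m(M_0-G_0)=\sum_w Z_w,\qquad Z_w\equiv mP_w\,\mathbf 1[c(w)=0]-\mathbf 1[c(w)=1],$$

and let $\psi(t)\equiv\mathrm E[e^{tZ}]$. The theorem follows from an estimate for one word at a time.

**Lemma 2** *For every word $w$ and $0\le t\le1/6$,*

$$\mathrm E\left[Z_we^{tZ}\right]\le 2t\,mP_w\,\psi(t).$$

**Proof of Theorem 1:** Since $\sum_w|Z_w|\le2m$, we may differentiate and sum under the expectation. For $0\le t\le 1/6$, Lemma 2 gives

$$\psi'(t)=\sum_w\mathrm E\left[Z_we^{tZ}\right]\le2mt\,\psi(t).$$

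As $\psi(0)=1$, integrating $\psi'/\psi$ shows that $\psi(t)\le e^{mt^2}$ on this interval. For $0<\epsilon\le1$, Markov's inequality with $t=\epsilon/6$ yields

$$\Pr[M_0-G_0>\epsilon]\le e^{mt^2-mt\epsilon}=e^{-5m\epsilon^2/36}.$$

For $\epsilon>1$ the probability is zero, so the same bound holds. Now choose $\epsilon$ to make the right side equal to $\delta$. □

To prove Lemma 2, fix $w$ and $t\ge0$. Write $x\equiv mP_w$ for the expected count of $w$, and let

$$h_k\equiv\mathrm E\left[e^{tZ}\mid c(w)=k\right],\qquad 0\le k\le m.$$

We compare these quantities by redrawing the occurrences of $w$.

**Lemma 3** *For $0\le k\le m$ we have $h_k\ge e^{-t(x+2k)}\,h_0$.*

**Proof:** Let $P'$ be $P$ conditioned on not drawing $w$. Form a sample $T$ from $S$ by replacing each occurrence of $w$ with a fresh independent draw from $P'$. Given the positions that $w$ occupies in $S$, the entries of $T$ are independent draws from $P'$. Hence $T$ is independent of $c(w)$. Since $T=S$ when $c(w)=0$, it follows that $\mathrm E[e^{tZ(T)}\mid c(w)=k]=h_0$ for every $k$.

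Any word other than $w$ that is missing from $T$ is also missing from $S$, so $mM_0(S)\ge mM_0(T)-x$. Each replacement alters the counts of only two words, so $mG_0(S)\le mG_0(T)+2c(w)$. Therefore

$$Z(S)\ge Z(T)-x-2c(w).$$

Multiply by $t$, exponentiate, and take expectations given $c(w)=k$. □

**Proof of Lemma 2:** The count $c(w)$ is binomial, so

$$\begin{aligned}
\mathrm E\left[Z_we^{tZ}\right]
&=x(1-P_w)^m\,h_0-x(1-P_w)^{m-1}\,h_1\\
&\le x(1-P_w)^m\,(h_0-h_1).
\end{aligned}$$

Lemma 3 with $k=1$ gives $h_0-h_1\le(1-e^{-t(x+2)})h_0\le t(x+2)h_0$. Also $(1-P_w)^m\le e^{-x}$ and $x+2\le2e^{x/2}$. Thus

$$\mathrm E\left[Z_we^{tZ}\right]\le2tx\,e^{-x/2}h_0.\tag{2}$$

Finally, Lemma 3, Jensen's inequality and $\mathrm E[c(w)]=x$ show that, for $t\le1/6$,

$$\psi(t)=\mathrm E\left[h_{c(w)}\right]\ge \mathrm E\left[e^{-t(x+2c(w))}\right]h_0\ge e^{-3tx}h_0\ge e^{-x/2}h_0.$$

Substituting this in (2) proves the lemma. □

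## 4 CONCLUSIONS: BOUNDING THE ERROR DIRECTLY

A proof through (1) needs two concentration theorems of different kinds. The one for $G_0$ rests on the martingale argument behind McDiarmid's inequality. The one for $M_0$ rests on negative dependence, followed by an estimate for independent Bernoulli variables with very unequal weights. A comparison of means and a union bound then join the two.

In Section 3 the moment generating function is never factored over words, so there is no need to compare the counts with independent variables. The single coupling of Lemma 3 is used twice instead. At $k=1$ it shows that a word's two contributions still nearly cancel under the weight $e^{tZ}$. Averaged over $k$, it shows that this weight cannot make a frequent word likely to be missing.

Like the theorem it proves, the argument is one-sided. Redrawing $w$ adds at most $P_w$ to the missing mass, but it can remove much more. We make no claim here about the opposite tail or about the Good-Turing estimators for positive counts.

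## A PROOF OF A SHARPER BOUND

Inequality (2) holds for all $t\ge0$. Bounding $h_0$ in another way extends the usable range of $t$.

**Theorem 4** *Theorem 1 holds with $2$ in place of $6/\sqrt5$.*

**Proof:** Fix $m$, and write $\psi_P$ to show the dependence on $P$. Let $K$ be the supremum of $e^{-mt^2}\psi_P(t)$ over all distributions $P$ on $V$ and all $t\in[0,1/2]$. Since $\psi_P(0)=1$ and $Z\le m$, we have $1\le K<\infty$.

Given $c(w)=0$, the sample consists of independent draws from the distribution $P'$ of Lemma 3. Its missing mass under $P$ is at most $P_w$ plus its missing mass under $P'$. So for $0\le t\le1/2$,

$$h_0\le e^{tx}\psi_{P'}(t)\le e^{x/2}Ke^{mt^2}.$$

Substituting in (2) and summing over $w$ gives $\psi_P'(t)\le2mtKe^{mt^2}$, and hence $\psi_P(t)\le1+K(e^{mt^2}-1)$. This last bound also holds when $P$ is concentrated on one word, since then $Z\le0$. Multiplying by $e^{-mt^2}$ and taking the supremum gives

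$$K\le K-(K-1)e^{-m/4},$$

so $K=1$. For $0<\epsilon\le1$, Markov's inequality with $t=\epsilon/2$ now gives $\Pr[M_0-G_0>\epsilon]\le e^{-m\epsilon^2/4}$. For $\epsilon>1$ the probability is zero. Take $\epsilon=2\sqrt{\ln(1/\delta)/m}$. □
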